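\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bb}{\mathcal{B}}
\newcommand{\mm}{\mathcal{M}}
\newcommand{\pp}{\mathcal{P}}
\newcommand{\rr}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\D}{\,{\rm d}}
\newcommand{\ev}{{\rm even}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{ex}[dfn]{Example}
\newtheorem{rmk}[dfn]{Remark}
\theoremstyle{plain}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{prop}[dfn]{Proposition}
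\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}

\begin{document}

\title{Which activation functions have \\ a Radon total variation norm?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Modulo polynomials, the norm of the reproducing kernel Banach space of one hidden layer ReLU networks is the total variation of a filtered Radon transform. We determine how this depends on the activation function, under a mild condition on its Fourier transform and for a power weight on the bias. Modulo polynomials, the norm is the total variation of \emph{some} linear image of the function if and only if the activation has full spectrum and is even or odd about a point, up to a polynomial. For a class of asymmetric activations containing the ELU, the Radon characterization holds up to constants. For others, among them Mish and all non-integer powers of the ReLU, the space does not embed into any space of bounded measures. We also compute the norm exactly for every positive real power of the ReLU. This sharpens a theorem of Bartolucci, De Vito, Rosasco and Vigogna, which gives it for integer powers and up to a factor of two.
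\end{abstract}

\maketitle

\section{Introduction}

A neural network with one hidden layer of arbitrary width is an integral of neurons against a measure. The least total variation of a measure representing a given function is a norm, which describes in function space the effect of an $\ell^1$ penalty on the outer weights \cite{Bach}. Since it is an infimum over all representations, this norm is hard to read from the function itself, and one would like to have a formula for it.

For the ReLU such a formula was found in \cite{SESS} in one variable and in \cite{OWSS} in several: modulo affine functions, the norm is the total variation of a filtered Radon transform. Integer powers of the ReLU were treated in \cite{PN21}. Bartolucci, De Vito, Rosasco and Vigogna \cite{BDRV} placed these results in the theory of reproducing kernel Banach spaces (RKBS). Their main theorem splits the space into a polynomial part and a part on which the norm is a Radon total variation, and recovers the full norm up to a factor of two. Later work has enlarged the class of activations considerably \cite{Unser,PU,Dus}, but the norm identities obtained there all require the activation to be symmetric. This leaves open whether symmetry is really needed, or whether a better operator would cover common asymmetric activations such as the ELU and Mish.

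Our first contribution is to answer this question. We allow an arbitrary linear operator, with values in an arbitrary space of bounded measures, and prove that an exact formula exists if and only if the activation has full spectrum and is even or odd about a point, up to a polynomial. When a formula exists, a filtered Radon transform provides one. If constants are allowed, asymmetric activations behave in two different ways. We characterize those for which the natural Radon formula gives an equivalent norm, and they include the ELU. We also find an obstruction which rules out every linear formula, and which applies to Mish.

Our second contribution concerns the truncated powers $\max\{0,t\}^{m-1}$. We compute the norm exactly for all real $m>1$. For integer $m$, the factor of two in \cite{BDRV} is replaced by an identity involving the distance from a finite-dimensional convex set. For non-integer $m$ the polynomial part disappears, and the norm is given by a joint constraint on a test function and its Hilbert transform. In this case it is not equivalent to a total variation, so the restriction to integers in \cite{BDRV} is necessary.

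Section~\ref{sec:back} recalls the setting and the theorem of \cite{BDRV}. Section~\ref{sec:results} states our results, applies them to examples and compares them with the literature. Section~\ref{sec:L1} develops the facts about operators into $L^1$ on which the necessary conditions rest, and Section~\ref{sec:proofs} proves the main results. Appendix~\ref{app} records what we use about ultrapowers.

\medskip

\paragraph{\bf Notation.}
We fix $d\ge1$ and set $\Xi=S^{d-1}\times\R$. The space of bounded real measures on a measurable space $\Omega$ is $\mm(\Omega)$, with norm $\|\cdot\|_{\TV}$. The Fourier transform on $\R$ is $\hat u(\omega)=\int e^{-i\omega t}u(t)\D t$, and $\Phi(D)$ is the operator with Fourier multiplier $\Phi$. We write $u^\vee(t)=u(-t)$ on $\R$ and $\psi^\vee(n,t)=\psi(-n,-t)$ on $\Xi$, and likewise for measures and distributions. Even and odd refer to these reflections. On $\Xi$, convolutions and multipliers act on $t$. In particular, $\Lambda^m$ has multiplier $|\omega|^m$, and the Hilbert transform $\mathscr H$ has multiplier $-i\sgn\omega$. Banach spaces are real, and linear maps are extended to complex arguments by linearity.

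\section{Background: integral RKBS and the Radon transform}\label{sec:back}

\subsection{Integral RKBS}
Throughout, $\sigma:\R\to\R$ and $\beta:\Xi\to(0,\infty)$ are continuous functions such that, for some $r\ge0$,
\begin{equation}\label{eq:standing}
|\sigma(t)|\le C(1+|t|)^r,\qquad \beta^\vee=\beta,\qquad (1+|t|)^r\beta\in C_0(\Xi).
\end{equation}
Following \cite{BDRV}, the RKBS with activation $\sigma$ and smoothing function $\beta$ is
\begin{gather*}
\bb_\sigma=\{f_\mu:\mu\in\mm(\Xi)\},\qquad
f_\mu(x)=\int_\Xi\sigma(n\cdot x-t)\beta(n,t)\D\mu(n,t),\\
\|f\|_{\bb_\sigma}=\inf\{\|\mu\|_{\TV}:f_\mu=f\}.
\end{gather*}
It is often convenient to absorb $\beta$ into the measure. We set $\mm_\beta=\beta\mm(\Xi)$, and for $\nu=\beta\mu$ we write $\|\nu\|_\beta=\|\mu\|_{\TV}$ and $F_\nu=f_\mu$.

The elements of $\bb_\sigma$ are continuous and grow at most like $|x|^r$. Hence the polynomials in $\bb_\sigma$ form a finite-dimensional subspace $\pp_\sigma$. The norm modulo polynomials is
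\[
|f|_\sigma=\dist(f,\pp_\sigma)=\inf\{\|\nu\|_\beta: f-F_\nu\text{ is a polynomial}\}.
\]

\subsection{The Radon transform and the ReLU}
Let $\cS_0(\R^d)$ be the space of Schwartz functions with vanishing moments of all orders, and let $\cS_0(\Xi)$ be the space of Schwartz functions on $\Xi$ with vanishing moments in $t$. The Radon transform $\rr\varphi(n,t)=\int_{n\cdot x=t}\varphi$ is an isomorphism from $\cS_0(\R^d)$ onto $\cS_0(\Xi)_\ev$. The filtered Radon transform
\[
\G=\frac1{2(2\pi)^{d-1}}\Lambda^{d-1}\rr
\]
sends $f\in\cS'(\R^d)$ to the even element of $\cS_0'(\Xi)$ determined by
\begin{equation}\label{eq:inversion}
\langle\G f,\rr\varphi\rangle=\langle f,\varphi\rangle,\qquad\varphi\in\cS_0(\R^d).
\end{equation}
Its kernel is the space of polynomials. For these facts see \cite{Helgason} and \cite[Section~5]{BDRV}.

For real $m>1$ let $\sigma_m(t)=\max\{0,t\}^{m-1}/\Gamma(m)$. We take $r=m-1$ in \eqref{eq:standing} and write $\bb_m$, $\pp_m$ and $|\cdot|_m$.

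\begin{thm}[{\cite[Theorem~4.1]{BDRV}}]\label{thm:source}
Let $m\ge2$ be an integer. Then $\pp_m$ consists of all polynomials of degree less than $m$, and it equals $\{f_\rho:\rho^\vee=(-1)^{m+1}\rho\}$. For $f=f_\mu\in\bb_m$ we have
\begin{equation}\label{eq:tau}
\tau:=\frac1\beta\,\partial_t^m\G f=\frac{\mu+(-1)^m\mu^\vee}2,\qquad\|f_\tau\|_{\bb_m}=\|\tau\|_{\TV},
\end{equation}
and
\begin{equation}\label{eq:two}
\|f\|_{\bb_m}\le\|\tau\|_{\TV}+\|f-f_\tau\|_{\bb_m}\le2\|f\|_{\bb_m}.
\end{equation}
\end{thm}

In particular $|f|_m=\|\beta^{-1}\partial_t^m\G f\|_{\TV}$. This is the identity whose scope we want to determine.

\section{Radon regularization with general activation functions}\label{sec:results}

\subsection{The hypothesis space}

\begin{dfn}
An activation $\sigma$ is \emph{regular} if it is not a polynomial and, on $\R\setminus\{0\}$, the distribution $\hat\sigma$ is a locally integrable function which is $C^\infty$ outside a closed null set. We denote by $U$ the set of $\omega\ne0$ near which $\hat\sigma$ is smooth and does not vanish. We say that $\sigma$ has \emph{full spectrum} if $U$ is dense, that is, if $\supp\hat\sigma=\R$. The \emph{phase} of $\sigma$ is
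\[
\Phi(\omega)=\frac{\hat\sigma(-\omega)}{\hat\sigma(\omega)},\qquad\omega\in U.
\]
\end{dfn}

The set $U$ is open, symmetric and nonempty, and $\hat\sigma=0$ almost everywhere outside $U$. Since $\sigma$ is real, $|\Phi|=1$. Every $\sigma_m$ is regular with full spectrum. So is every activation having a derivative of some order which is a nonzero measure with exponential decay, because then $\hat\sigma$ is analytic away from the origin.

We say that $\beta$ has \emph{order $s$} if $|t|^s\beta(n,t)\to1$ as $|t|\to\infty$, uniformly in $n$. The example $\beta=1/(1+|t|^m)$ of \cite{BDRV} has order $m$.

For $\lambda\in\mm_\beta$, define $\sigma*\lambda\in\cS_0'(\Xi)$ by $\langle\sigma*\lambda,\psi\rangle=\int\sigma^\vee*\psi\D\lambda$. If $\sigma$ has full spectrum, then $\sigma*\lambda$ determines $\lambda$ (Lemma~\ref{lem:slice}). In that case, given $G\in\cS_0'(\Xi)$, we say that $L_\sigma G$ \emph{exists} if $G=\sigma*\lambda$ for some $\lambda\in\mm_\beta$, and we set $L_\sigma G=\lambda$. Thus $L_\sigma$ is the filter with multiplier $1/\hat\sigma$. For $\sigma_m$ with integer $m$ it is $\partial_t^m$.

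\begin{dfn}\label{def:formula}
The space $\bb_\sigma$ has a \emph{TV formula} if there are a measurable space $\Omega$, a linear map $T:\bb_\sigma\to\mm(\Omega)$ and a constant $C$ such that
\begin{equation}\label{eq:formula}
|f|_\sigma\le\|Tf\|_{\TV}\le C\|f\|_{\bb_\sigma},\qquad f\in\bb_\sigma.
\end{equation}
The formula is \emph{exact} if $C=1$.
\end{dfn}

The definition is weak on purpose, so that the necessary conditions below apply widely. Either of the identities $|f|_\sigma=\|Tf\|_{\TV}$ and $\|f\|_{\bb_\sigma}=\|Tf\|_{\TV}$ gives an exact formula. An isomorphic embedding of $\bb_\sigma$ into an $L^1$ space or a space of measures gives a TV formula. So does any bounded linear rule that assigns to each $f$ a representing measure.

\subsection{The regularization norm}\label{sec:main}
Our main result is the following.

\begin{thm}\label{thm:main}
Let $\sigma$ be regular and let $\beta$ have order $s$.
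\begin{enumerate}[label=\textnormal{(\roman*)}]
\item\label{it:exact} The space $\bb_\sigma$ has an exact TV formula if and only if $\sigma$ has full spectrum and, for some $\varepsilon\in\{-1,1\}$ and $a\in\R$,
\begin{equation}\label{eq:symmetric}
\sigma(-t)-\varepsilon\sigma(t-a)\quad\text{is a polynomial.}
\end{equation}
In this case, with $\beta_a(n,t)=\max\{\beta(n,t),\beta(-n,a-t)\}$,
\begin{equation}\label{eq:exact}
|f|_\sigma=\Big\|\frac1{\beta_a}L_\sigma\G f\Big\|_{\TV},\qquad f\in\bb_\sigma.
\end{equation}
\item\label{it:equiv} Let $\sigma$ have full spectrum. Then $L_\sigma\G f$ exists for all $f\in\bb_\sigma$ if and only if
\begin{equation}\label{eq:kappa}
\Phi=\hat\kappa\ \text{ on }U\quad\text{for some }\kappa\in\mm(\R)\text{ with }\int(1+|t|)^s\D|\kappa|<\infty.
\end{equation}
In this case there is a constant $C$ such that
\begin{equation}\label{eq:equiv}
|f|_\sigma\le\Big\|\frac1\beta L_\sigma\G f\Big\|_{\TV}\le C|f|_\sigma,\qquad f\in\bb_\sigma.
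\end{equation}
Moreover, $f\mapsto F_{L_\sigma\G f}$ is a bounded projection of $\bb_\sigma$ with kernel $\pp_\sigma$, and a tempered distribution $f$ lies in $\bb_\sigma$ up to a polynomial if and only if $L_\sigma\G f$ exists.
\item\label{it:obstruction} If $\bb_\sigma$ has a TV formula, then $\sigma$ has full spectrum and
\begin{equation}\label{eq:pq}
\Phi=\hat q/\hat p\ \text{ on }U\quad\text{for some }p,q\in\mm(\R)\text{ with $p$ even and }\inf_\R\hat p>0.
\end{equation}
\end{enumerate}
\end{thm}

All proofs for this subsection are in Section~\ref{sec:proofs}. For $\sigma_m$ with integer $m$, condition \eqref{eq:symmetric} holds with $\varepsilon=(-1)^m$ and $a=0$, and \eqref{eq:exact} is the identity of \cite{BDRV}. Condition \eqref{eq:pq} yields two simple tests.

\begin{cor}\label{cor:tests}
In the setting of Theorem~\ref{thm:main}, suppose that $\bb_\sigma$ has a TV formula. Then $\Phi$ extends to a uniformly continuous function on $\R$. If, for some $a\in\R$, the function $e^{ia\omega}\Phi(\omega)$ has a limit as $\omega\to+\infty$, then the limit is $1$ or $-1$.
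\end{cor}

When there is no exact TV formula, the norm can still be computed from $\G f$ by duality. The next proposition is elementary, and follows the approach of \cite{OWSS} to the ReLU. It needs only \eqref{eq:standing}.

\begin{prop}\label{prop:dual}
A real tempered distribution $f$ lies in $\bb_\sigma$ up to a polynomial if and only if
\[
\sup\big\{\langle\G f,\psi\rangle:\psi\in\cS_0(\Xi)_\ev\text{ real},\ |\sigma^\vee*\psi|\le1/\beta\big\}<\infty.
\]
For $f\in\bb_\sigma$ the supremum equals $|f|_\sigma$.
\end{prop}

For truncated powers we obtain the full norm, including the polynomial part.

\begin{thm}\label{thm:powers}
Let $m>1$ be real and let $\beta$ satisfy \eqref{eq:standing} with $r=m-1$. For all $f\in\bb_m$,
\begin{equation}\label{eq:powers}
|f|_m=\sup\Big\{\langle\Lambda^m\G f,\eta\rangle:\Big|\cos\frac{\pi m}2\Big|\,|\eta|+\Big|\sin\frac{\pi m}2\Big|\,|\mathscr H\eta|\le\frac1\beta\Big\},
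\end{equation}
where $\eta$ ranges over the real elements of $\cS_0(\Xi)_\ev$. Moreover:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item\label{it:integer} if $m$ is an integer and $\tau=\beta^{-1}\partial_t^m\G f$, then
\begin{equation}\label{eq:zonoid}
\|f\|_{\bb_m}=\|\tau\|_{\TV}+\dist(f-f_\tau,Z_\tau),
\end{equation}
where $Z_\tau=\{f_{g\tau}: g:\Xi\to[-1,1]\text{ odd and Borel}\}$ is a convex subset of the finite-dimensional space $\pp_m$;
\item\label{it:noninteger} if $m$ is not an integer, then $\pp_m=\{0\}$, so that \eqref{eq:powers} equals $\|f\|_{\bb_m}$, and for distinct points $(n_k,t_k)\in\Xi$
\begin{equation}\label{eq:finite}
\Big\|\sum_{k=1}^K\alpha_k\sigma_m(n_k\cdot x-t_k)\Big\|_{\bb_m}=\sum_{k=1}^K\frac{|\alpha_k|}{\beta(n_k,t_k)};
\end{equation}
\item\label{it:dichotomy} if $\beta$ has order $s$, then $\bb_m$ has a TV formula if and only if $m$ is an integer.
\end{enumerate}
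\end{thm}

Formula \eqref{eq:zonoid} explains the loss in \eqref{eq:two}. Reversing the orientation of some neurons changes $f_\tau$ by a polynomial and leaves the cost unchanged. The set $Z_\tau$ consists of the polynomials obtained in this way, and only the distance from it has to be paid for.

\subsection{Examples}
Here $\beta$ has any order $s$ compatible with \eqref{eq:standing}. In each example $\sigma''$ is a nonzero measure with exponential decay, so $\sigma$ is regular with full spectrum.

\begin{ex}[Symmetric activations]
For the leaky ReLU, softplus, GELU and SiLU, $\sigma(t)-\sigma(-t)$ is linear. For the logistic function and $\tanh$, $\sigma(t)+\sigma(-t)$ is constant. So \eqref{eq:exact} holds with $a=0$. For the clipped ReLU $\min\{\max\{0,t\},6\}$ it holds with $a=-6$, although $\hat\sigma$ has infinitely many real zeros.
\end{ex}

\begin{ex}[ELU and SELU]
Let $\sigma(t)=t$ for $t\ge0$ and $\sigma(t)=\alpha(e^t-1)$ for $t<0$, with $\alpha>0$. Setting $\gamma=1-\alpha$, we have $\sigma''=\gamma\delta_0+\alpha e^t\mathbf 1_{t<0}$ and
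\[
\Phi(\omega)=\frac{(1+i\gamma\omega)(1-i\omega)}{(1-i\gamma\omega)(1+i\omega)}.
\]
By partial fractions, \eqref{eq:kappa} holds for every $s$. A nonconstant rational function is not of the form $\varepsilon e^{-ia\omega}$, so \eqref{eq:symmetric} fails. Hence there is a TV formula, but no exact one.

For $\alpha=1$ the filter in \eqref{eq:equiv} is $L_\sigma=\partial_t^2(1-\partial_t)$. To get the exact value, substitute $\psi=\partial_t^2(1-\partial_t^2)\eta$ in Proposition~\ref{prop:dual}. This substitution is a bijection of $\cS_0(\Xi)_\ev$, and $\sigma^\vee*\psi=\eta-\partial_t\eta$. Since $\eta$ and $\beta$ are even and $\partial_t\eta$ is odd,
\[
|f|_\sigma=\sup\big\{\langle\partial_t^2(1-\partial_t^2)\G f,\eta\rangle:|\eta|+|\partial_t\eta|\le1/\beta\big\}.
\]
Thus the ELU gives a dual bounded Lipschitz norm in the bias variable.
\end{ex}

\begin{ex}[Mish]
Let
\[
\sigma(t)=t\tanh\log(1+e^t)=t-\frac{2t}{(1+e^t)^2+1}.
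\]
The only pole in the strip $-\pi\le\im t\le0$ is $z=\frac12\log2-\frac{3\pi i}4$. It is simple, with residue $z/(1-i)$. Since $\sigma''$ decays exponentially at both ends of the strip, we may shift the contour in its Fourier integral. This gives
\[
\hat\sigma(\omega)=Ae^{-i\omega z}+O(e^{-\pi\omega})\quad\text{as }\omega\to+\infty,\qquad A=\pi(1-i)z.
\]
Hence $e^{-i\omega\log2}\Phi(\omega)\to\bar A/A$. This limit is not real, because $A^2=-2\pi^2iz^2$ and $\re z^2\ne0$. By Corollary~\ref{cor:tests}, there is no TV formula.
\end{ex}

\begin{ex}[Hat functions]
For $b>0$, let $\sigma$ be affine on $[-1,0]$ and on $[0,b]$, vanish outside $(-1,b)$, and satisfy $\sigma(0)=1$. By Theorem~\ref{thm:main}\ref{it:exact}, there is an exact TV formula only for $b=1$. We claim that there is a TV formula if and only if $b$ is rational. We have
\[
\Phi(\omega)=\frac{E(-\omega)}{E(\omega)},\qquad E(\omega)=-\omega^2\hat\sigma(\omega)=e^{i\omega}-1+\frac{e^{-ib\omega}-1}b.
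\]
This function is meromorphic and unimodular on $\R$, hence analytic near $\R$. Also $\Phi(0)=1$, as $\hat\sigma(0)>0$. If $b$ is rational, $\Phi$ is periodic, its Fourier coefficients are real and decay exponentially, and \eqref{eq:kappa} holds. If $b$ is irrational, choose nonzero $\omega_j\in2\pi\N$ with $e^{ib\omega_j}\to1$. Then $\Phi(\omega_j)=-e^{ib\omega_j}\to-1$, whereas $\Phi(\omega_j+y)\to\Phi(y)$ for every small $y\ne0$. So $\Phi$ is not uniformly continuous, and Corollary~\ref{cor:tests} applies.
\end{ex}

\subsection{Discussion: a comparison with previous results}

The closest positive results after \cite{BDRV} are those of Unser \cite{Unser} and of Parhi and Unser \cite{PU}. They start from an isotropic operator whose symbol has no zeros away from the origin, and obtain an even activation from its Green's function. A variant in \cite{Unser} covers odd activations, and \cite{PU} covers multivariate ones. More recently, Dus \cite{Dus} constructed a linear isometric choice of weights, within measures with absolutely continuous angular marginal, when a derivative of $\sigma$ has even Fourier transform. That paper also gives representations for the ELU, but its isometry is restricted to the even case. These works weight the bias and treat polynomials in different ways, but the sufficiency in Theorem~\ref{thm:main}\ref{it:exact} rests on the same symmetrization as they and \cite{OWSS,BDRV} do. To our knowledge, the necessity in \ref{it:exact} and parts \ref{it:equiv} and \ref{it:obstruction} are new. Necessity is where the difficulty lies, since $T$ is not assumed to respect translations or to be related to the Radon transform.

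For the univariate ReLU without a weight on the bias, the cost including the affine part was computed in \cite{SESS}. Multivariate bounds were given in \cite{OWSS}, and \eqref{eq:zonoid} is an identity for all $d$ and all integer $m\ge2$. Non-integer powers in one variable appear in \cite{PN20} with the seminorm $\|\partial^mf\|_{\TV}$, whose atoms are the translates of $\sigma_m$. Theorem~\ref{thm:powers} shows that adding the reflected neurons leads to a norm of a different kind. The kernel of the parametrization, which drives our proofs, was studied in \cite{SII} in a Hilbert space setting with unconstrained inner weights.

Our results have two limitations. First, the classification of exact formulas is complete, but for formulas up to constants there is a gap between the sufficient condition \eqref{eq:kappa} and the necessary condition \eqref{eq:pq}. It affects none of the examples above, and we do not close it in general. Second, as in Theorem~\ref{thm:source} and in \cite{Unser,Dus}, the inner weights have unit length. We make no claim about the spaces obtained by also dilating a non-homogeneous activation.

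\section{Operators into $L^1$: rigidity and averaging}\label{sec:L1}

In this section $\Omega$ is a measure space with measure $\D\theta$. For complex $v\in L^1$ we have
\[
\|v\|_1=\frac14\int_0^{2\pi}\|\re(e^{i\alpha}v)\|_1\D\alpha.
\]
Therefore the complex extension of an operator between real $L^1$ spaces has the same norm, and the extension of an isometry is an isometry.

\begin{lem}\label{lem:rigid}
Let $S:L^1(\R)\to L^1(\Omega)$ be linear, and suppose that $\|\hat u\|_\infty\le\|Su\|_1\le\|u\|_1$ for all real $u$. Then $S$ is an isometry.
\end{lem}

\begin{proof}
For real numbers $z_1,\dots,z_K$ with positive and negative parts $z_k^\pm$,
\begin{equation}\label{eq:hlawka}
\begin{split}
\sum_k|z_k|-\Big|\sum_kz_k\Big|&=2\min\Big\{\sum_jz_j^+,\sum_kz_k^-\Big\}\\
&\le2\sum_{j,k}\min\{z_j^+,z_k^-\}=\sum_{j<k}\big(|z_j|+|z_k|-|z_j+z_k|\big).
\end{split}
\end{equation}
By density, it suffices to treat $u$ supported in some $[-M,M]$ and such that the supports of $u^+$ and $u^-$ are at distance at least $2\delta>0$. Split $[-M,M]$ into $K$ intervals $I_k$ of length $\ell=2M/K\le\delta$, with midpoints $t_k$, and set $u_k=u\mathbf 1_{I_k}$.

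Taking $\omega=0$ in the hypothesis shows that $S$ preserves the norm of functions of constant sign. This applies to each $u_k$, and to $u_j+u_k$ unless the two functions are nonzero and of opposite signs. In the remaining case $|t_j-t_k|\ge\delta$, and we take $\omega=\pi/|t_j-t_k|$. With $\epsilon=\pi^2\ell^2/(8\delta^2)$, the function $\cos(\omega(t-t_j))$ is at least $1-\epsilon$ on $I_j$ and at most $-(1-\epsilon)$ on $I_k$. So for all $j\ne k$,
\[
\|S(u_j+u_k)\|_1\ge\|\hat u_j+\hat u_k\|_\infty\ge(1-\epsilon)(\|u_j\|_1+\|u_k\|_1).
\]
Now apply \eqref{eq:hlawka} to $z_k=Su_k(\theta)$ and integrate over $\Omega$. We get $\|u\|_1-\|Su\|_1\le K\epsilon\|u\|_1$, and $K\epsilon\to0$ as $K\to\infty$.
\end{proof}

\begin{prop}\label{prop:average}
Let $U\subset\R\setminus\{0\}$ be open and nonempty, and let $\Phi:U\to\C$ be smooth with $|\Phi|=1$. Let $S_1,S_2:L^1(\R)\to L^1(\Omega)$ be real operators of norm at most $C$ such that
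\begin{enumerate}[label=\textnormal{(\alph*)}]
\item\label{H1} $\|S_1u\|_1\ge|\hat u(\omega)|$ for all real $u$ and all $\omega\in U$;
\item\label{H2} $S_2v=S_1\Phi(D)v$ whenever $\hat v\in C_c^\infty(U)$;
\item\label{H3} $S_1v=0$ whenever $\hat v\in C_c^\infty(V)$, where $V=\R\setminus(\overline U\cup\{0\})$.
\end{enumerate}
Then $U$ is dense and \eqref{eq:pq} holds. If $C=1$, then $\Phi(\omega)=\varepsilon e^{-ia\omega}$ for some $\varepsilon\in\{-1,1\}$ and $a\in\R$.
\end{prop}

\begin{proof}
The ranges of $S_1$ and $S_2$ are separable, so we may assume that $\Omega$ is $\sigma$-finite. Fix an even function $\chi\in\cS(\R)$ with $\chi\ge0$, $\int\chi=1$ and $\supp\hat\chi\subset[-1,1]$, and let $\chi_R(t)=\chi(t/R)/R$. For $R\ge1$ and $\omega\in\R$ set
\[
v_{R,\omega}=\int_\R e^{-i\omega t}\chi_R(t)\,\chi_{1/R}(\cdot+t)\D t,
\qquad\text{so that}\qquad
\hat v_{R,\omega}(\xi)=\hat\chi(\xi/R)\,\hat\chi(R(\xi-\omega)).
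\]

\emph{Step 1: two convolution kernels.} For $j=1,2$, the map $t\mapsto\chi_R(t)S_j(\chi_{1/R}(\cdot+t))$ is continuous and Bochner integrable with values in $L^1(\Omega)$. It is therefore given by a real function $(t,\theta)\mapsto g_{j,\theta}(t)$ in $L^1(\R\times\Omega)$ of norm at most $C$. For each $\omega$,
\[
\hat g_{j,\theta}(\omega)=(S_jv_{R,\omega})(\theta)\qquad\text{for almost every }\theta.
\]
Integrating over the set where $g_{1,\theta}\ne0$, define
\[
p_R=\int\frac{g_{1,\theta}*g_{1,\theta}^\vee}{\|g_{1,\theta}\|_1}\D\theta,\qquad
q_R=\int\frac{g_{2,\theta}*g_{1,\theta}^\vee}{\|g_{1,\theta}\|_1}\D\theta.
\]
These are real functions in $L^1(\R)$ of norm at most $C$, and $p_R$ is even. Their Fourier transforms are
\[
\hat p_R=\int\frac{|\hat g_{1,\theta}|^2}{\|g_{1,\theta}\|_1}\D\theta,\qquad
\hat q_R=\int\frac{\hat g_{2,\theta}\,\overline{\hat g_{1,\theta}}}{\|g_{1,\theta}\|_1}\D\theta.
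\]
The Cauchy--Schwarz inequality and the bound $|\hat g_{1,\theta}|\le\|g_{1,\theta}\|_1$ give
\begin{gather}
C^{-1}\|S_1v_{R,\omega}\|_1^2\le\hat p_R(\omega)\le\|S_1v_{R,\omega}\|_1,\qquad\omega\in\R,\label{eq:pR}\\
|\hat q_R(\omega)-\Phi(\omega)\hat p_R(\omega)|\le\|S_2v_{R,\omega}-\Phi(\omega)S_1v_{R,\omega}\|_1,\qquad\omega\in U.\label{eq:qR}
\end{gather}

\emph{Step 2: pointwise behavior as $R\to\infty$.} Fix $\omega\in U$. Applying \ref{H1} to real and imaginary parts gives $\|S_1v\|_1\ge\frac12|\hat v(\omega)|$ for complex $v$. Since $\hat v_{R,\omega}(\omega)\to1$,
\begin{equation}\label{eq:liminf}
\liminf_{R\to\infty}\|S_1v_{R,\omega}\|_1\ge c,\qquad\omega\in U,
\end{equation}
holds with $c=1/2$. For large $R$ we have $\hat v_{R,\omega}\in C_c^\infty(U)$. By \ref{H2}, the right-hand side of \eqref{eq:qR} is then at most $C\|(\Phi(D)-\Phi(\omega))v_{R,\omega}\|_1$. Convolution with $\chi_{1/R}$ is a contraction of $L^1$. So, after a modulation and a dilation, the last norm is at most the $L^1$ norm of the function whose Fourier transform is
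\[
\xi\mapsto\big(\Phi(\omega+\xi/R)-\Phi(\omega)\big)\hat\chi(\xi).
\]
This tends to zero in $\cS(\R)$. Hence $\hat q_R-\Phi\hat p_R\to0$ pointwise on $U$. By \ref{H3} and \eqref{eq:pR}, also $\hat p_R\to0$ pointwise on $V$.

\emph{Step 3: the limit.} Along a sequence $R\to\infty$, the functions $p_R$ and $q_R$ converge weakly$^*$ to measures $p,q\in\mm(\R)$ of norm at most $C$, with $p$ even. For $\eta\in C_c^\infty(\R)$ we have $\int\hat p_R\eta=\int p_R\hat\eta\to\int\hat p\eta$, and similarly for $q$. Fatou's lemma, dominated convergence and the continuity of $\hat p$ and $\hat q$ now give
\[
\hat p\ge c^2/C\ \text{ on }\overline U,\qquad\hat p=0\ \text{ on }\R\setminus\overline U,\qquad\hat q=\Phi\hat p\ \text{ on }U.
\]
Since $\R$ is connected, $\overline U=\R$. This proves \eqref{eq:pq}.

\emph{Step 4: the case $C=1$.} As $U$ is dense, \ref{H1} holds for all $\omega$, and $S_1$ is an isometry by Lemma~\ref{lem:rigid}. Then $\|S_1v_{R,\omega}\|_1=\|v_{R,\omega}\|_1\ge|\hat v_{R,\omega}(\omega)|$, so \eqref{eq:liminf} holds with $c=1$. Step~3 gives $1\le\hat p\le\|p\|_{\TV}\le1$. Hence $\hat q=\Phi$ on $U$, and $|\hat q|=1$ on $\R$. Set $\varepsilon=\hat q(0)\in\{-1,1\}$. Since $\|q\|_{\TV}\le1$, the measure $\varepsilon q$ is a probability measure. It satisfies $q*q^\vee=\delta_0$, so it is a Dirac mass $\delta_a$.
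\end{proof}

\subsection{Discussion: sources of the method}
Inequality \eqref{eq:hlawka} is the known many-term form of Hlawka's inequality. Proposition~\ref{prop:average} is modeled on the theory of quasi-Cohen sets of Kwapie\'n and Pe\l czy\'nski \cite{KP}, see also \cite{LL}. On a compact abelian group $G$, that theory relates embeddings of translation invariant quotients of $L^1(G)$ into $L^1$ to measures whose Fourier transform is bounded below on a set and vanishes outside it. The basic example is Pe\l czy\'nski's theorem that $L^1/H^1$ does not embed into $L^1$ \cite{Pel}, to which our result for non-integer powers is closely related. Here the group is $\R$, and the quotient is taken by the graph of a multiplier. The conclusion for $C=1$ is analogous to Wendel's description of the isometric multipliers of $L^1$ \cite{Wendel}.

\section{Proofs of Section~\ref{sec:main}}\label{sec:proofs}

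By Fubini's theorem, $\langle F_\nu,\varphi\rangle=\int\sigma^\vee*\rr\varphi\D\nu$ for $\nu\in\mm_\beta$ and $\varphi\in\cS_0(\R^d)$. In view of \eqref{eq:inversion}, this says that $\G F_\nu$ is the even part of $\sigma*\nu$:
\begin{equation}\label{eq:green}
\G F_\nu=\tfrac12(\sigma*\nu+\sigma^\vee*\nu^\vee)\qquad\text{in }\cS_0'(\Xi).
\end{equation}
For a bounded measure $\nu$ on $\Xi$ and $\omega\in\R$, define a complex measure on $S^{d-1}$ by
\[
\nu[\omega](E)=\int_{E\times\R}e^{-i\omega t}\D\nu(n,t).
\]
It depends continuously on $\omega$, and the family $(\nu[\omega])_{\omega\in\R}$ determines $\nu$.

\begin{lem}\label{lem:slice}
Let $\sigma$ be regular.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item\label{it:slice} If $\nu,\lambda\in\mm_\beta$ and $\sigma*\nu+\sigma^\vee*\lambda=0$ in $\cS_0'(\Xi)$, then $\nu[\omega]+\Phi(\omega)\lambda[\omega]=0$ for all $\omega\in U$. In particular, $\nu\mapsto\sigma*\nu$ is injective when $\sigma$ has full spectrum.
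\item\label{it:null} If $F_\nu$ is a polynomial, then $\nu[\omega]+\Phi(\omega)\nu^\vee[\omega]=0$ for all $\omega\in U$.
\item\label{it:reflect} Let $\kappa\in\mm(\R)$ with $\int(1+|t|)^r\D|\kappa|<\infty$. Then $\sigma^\vee-\sigma*\kappa$ is a polynomial if and only if $\hat\kappa=\Phi$ on $U$.
\end{enumerate}
\end{lem}

\begin{proof}
For $\eta\in C_c^\infty(\R\setminus\{0\})$ and $t\in\R$,
\begin{equation}\label{eq:test}
\int\sigma(y-t)\hat\eta(y)\D y=\int e^{-i\omega t}\hat\sigma(\omega)\eta(\omega)\D\omega,
\end{equation}
and the same holds for $\sigma^\vee$. Take $\eta\in C_c^\infty(U)$ and $g\in C^\infty(S^{d-1})$. Testing the hypothesis of \ref{it:slice} against $g(n)\hat\eta(t)\in\cS_0(\Xi)$ gives
\[
\int_U\eta(\omega)\hat\sigma(\omega)\Big(\int g\D\nu[\omega]+\Phi(\omega)\int g\D\lambda[\omega]\Big)\D\omega=0.
\]
The term in parentheses is continuous in $\omega$, so it vanishes on $U$ for every $g$. This proves \ref{it:slice}, and \ref{it:null} follows from \eqref{eq:green}.

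Integrating \eqref{eq:test} against $\kappa$ shows that, away from the origin, the Fourier transform of $\sigma^\vee-\sigma*\kappa$ is the function $\hat\sigma^\vee-\hat\sigma\hat\kappa$. It equals $\hat\sigma(\Phi-\hat\kappa)$ on $U$ and vanishes almost everywhere outside $U$. This proves \ref{it:reflect}.
\end{proof}

The weight $\beta$ destroys translation invariance. We recover it by moving the biases to infinity, where $\beta$ is almost constant on bounded intervals.

\begin{lem}\label{lem:transfer}
Let $\sigma$ be regular, let $\beta$ have order $s$, and suppose that \eqref{eq:formula} holds. Then there are operators $S_1,S_2$ satisfying the hypotheses of Proposition~\ref{prop:average} with the same constant $C$.
\end{lem}

\begin{proof}
Fix $n_0\in S^{d-1}$. For $u\in\cS(\R)$ and integer $h\ge1$, let $\nu_{u,h}=h^{-s}\delta_{n_0}\otimes u(t-h)\D t$, and set
\begin{align*}
f^1_{u,h}(x)&=F_{\nu_{u,h}}(x)=h^{-s}(\sigma*u)(n_0\cdot x-h),\\
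f^2_{u,h}(x)&=F_{\nu_{u,h}^\vee}(x)=h^{-s}(\sigma^\vee*u)(n_0\cdot x-h).
\end{align*}
The function $1/\beta$ is comparable to $(1+|t|)^s$. So dominated convergence gives
\[
\|\nu_{u,h}^\vee\|_\beta=\|\nu_{u,h}\|_\beta=\int\frac{|u(t)|}{h^s\beta(n_0,t+h)}\D t\longrightarrow\|u\|_1\qquad\text{as }h\to\infty.
\]
Fix a free ultrafilter $\mathfrak u$ on $\N$. For real $u$, let $S_ju$ be the class of the sequence $(Tf^j_{u,h})_h$ in the ultrapower of $\mm(\Omega)$. This ultrapower is an $L^1$ space by Theorem~\ref{thm:ultra}, and
\[
\|S_ju\|=\lim_{\mathfrak u}\|Tf^j_{u,h}\|_{\TV}\le C\|u\|_1.
\]
Thus $S_j$ extends to $L^1(\R)$ with norm at most $C$.

If $\hat v\in C_c^\infty(U)$, then $\sigma^\vee*v=\sigma*\Phi(D)v$, so that $f^2_{v,h}=f^1_{\Phi(D)v,h}$. If $\hat v\in C_c^\infty(V)$, then $\sigma*v=0$. This proves \ref{H2} and \ref{H3}.

It suffices to prove \ref{H1} for real $u\in\cS(\R)$. Let $\nu\in\mm_\beta$ be any measure such that $F_\nu-f^1_{u,h}$ is a polynomial. Define measures on $\R$ by $\lambda_1=\nu(\{n_0\}\times\cdot)$ and $\lambda_2=\nu^\vee(\{n_0\}\times\cdot)$. They come from disjoint parts of $\nu$, and $\beta$ is even, so
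\[
\int\frac{\D(|\lambda_1|+|\lambda_2|)(t)}{\beta(n_0,t)}\le\|\nu\|_\beta.
\]
Apply Lemma~\ref{lem:slice}\ref{it:null} to $\nu-\nu_{u,h}$ and evaluate on the set $\{n_0\}$. This yields
\[
\hat u(\omega)=h^se^{i\omega h}\big(\hat\lambda_1(\omega)+\Phi(\omega)\hat\lambda_2(\omega)\big),\qquad\omega\in U.
\]
Integrate against a function $\eta\in C_c^\infty(U)$ with $\eta\ge0$ and $\int\eta=1$. Then
\[
\Big|\int\hat u\eta\Big|=h^s\Big|\int\hat\eta(t-h)\D\lambda_1(t)+\int\widehat{\eta\Phi}(t-h)\D\lambda_2(t)\Big|\le M_h\|\nu\|_\beta,
\]
where
\[
M_h=\sup_{t\in\R}\ h^s\beta(n_0,t+h)\max\big\{|\hat\eta(t)|,|\widehat{\eta\Phi}(t)|\big\}.
\]
Both $\hat\eta$ and $\widehat{\eta\Phi}$ are Schwartz functions bounded by $1$. For $|t|\le\sqrt h$, the factor $h^s\beta(n_0,t+h)$ tends to $1$ uniformly. For $|t|>\sqrt h$, the whole expression tends to $0$ uniformly, because $\beta$ is bounded. So $\limsup M_h\le1$. Taking the infimum over $\nu$ and using \eqref{eq:formula}, we get
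\[
\Big|\int\hat u\eta\Big|\le\liminf_{h\to\infty}|f^1_{u,h}|_\sigma\le\|S_1u\|.
\]
Letting $\eta$ concentrate at a point of $U$ proves \ref{H1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part \ref{it:obstruction} follows from Lemma~\ref{lem:transfer} and Proposition~\ref{prop:average}. If the formula is exact, they also give $\Phi=\hat\kappa$ with $\kappa=\varepsilon\delta_a$. By Lemma~\ref{lem:slice}\ref{it:reflect} this is \eqref{eq:symmetric}, which proves the necessity in \ref{it:exact}.

We turn to \ref{it:equiv}. Suppose that $\lambda=L_\sigma\G f$ exists for the neuron $f(x)=\sigma(n_0\cdot x)$. By \eqref{eq:green} and Lemma~\ref{lem:slice}\ref{it:slice}, we have $2\lambda[\omega]=\delta_{n_0}+\Phi(\omega)\delta_{-n_0}$ on $U$. So $\kappa=2\lambda(\{-n_0\}\times\cdot)$ satisfies \eqref{eq:kappa}.

Conversely, assume \eqref{eq:kappa}, and define
\[
J\nu=\kappa*\nu^\vee,\qquad\Pi=\tfrac12(I+J).
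\]
The weight $(1+|t|)^s$ is submultiplicative and comparable to $1/\beta$, so $J$ is bounded on $\mm_\beta$. Since $|\hat\kappa|=1$ on a dense set, $\kappa*\kappa^\vee=\delta_0$. Hence $J^2=I$, and $\Pi$ is a bounded projection. By Lemma~\ref{lem:slice}\ref{it:reflect}, $\sigma^\vee$ and $\sigma*\kappa$ differ by a polynomial, and convolution with a polynomial annihilates $\cS_0(\Xi)$. So \eqref{eq:green} becomes $\G F_\nu=\sigma*\Pi\nu$, that is,
\[
L_\sigma\G F_\nu=\Pi\nu.
\]
In particular, $F_\nu$ is a polynomial if and only if $\Pi\nu=0$. Therefore
\begin{equation}\label{eq:quotient}
|f|_\sigma=\inf\{\|\nu\|_\beta:\Pi\nu=L_\sigma\G f\},\qquad f\in\bb_\sigma.
\end{equation}
This gives \eqref{eq:equiv} with $C=\|\Pi\|$. It also follows that $F_\nu\mapsto F_{\Pi\nu}$ is a well-defined bounded projection with kernel $\pp_\sigma$. Finally, let $f$ be a tempered distribution with $\G f=\sigma*\lambda$ and $\lambda\in\mm_\beta$. Then $\sigma*\lambda$ is even, so $\G f=\G F_\lambda$ by \eqref{eq:green}, and $f-F_\lambda$ is a polynomial.

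It remains to prove \eqref{eq:exact}, assuming full spectrum and \eqref{eq:symmetric}. Now \eqref{eq:kappa} holds with $\kappa=\varepsilon\delta_a$, and $J$ is $\varepsilon$ times the push-forward under the involution $\iota(n,t)=(-n,a-t)$. Let $\lambda=L_\sigma\G f$. Both $\beta_a$ and $|\lambda|$ are invariant under $\iota$, the latter because $J\lambda=\lambda$. If $\Pi\nu=\lambda$, then
\[
\|\lambda/\beta_a\|_{\TV}\le\|\nu/\beta_a\|_{\TV}\le\|\nu\|_\beta.
\]
For the reverse inequality, set $g=1+\sgn(\beta-\beta\circ\iota)$. Then $g+g\circ\iota=2$, so $\Pi(g\lambda)=\lambda$. Also $\beta=\beta_a$ wherever $g\ne0$. Hence
\[
\|g\lambda\|_\beta=\int\frac g{\beta_a}\D|\lambda|=\int\frac{g+g\circ\iota}{2\beta_a}\D|\lambda|=\|\lambda/\beta_a\|_{\TV},
\]
and \eqref{eq:exact} follows from \eqref{eq:quotient}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tests}]
In \eqref{eq:pq}, the functions $\hat p$ and $\hat q$ are bounded and uniformly continuous, and $\hat p$ is bounded away from zero. This gives the first claim. For any bounded complex measure $\lambda$ on $\R$, Fubini's theorem and dominated convergence give
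\begin{equation}\label{eq:atom}
\lambda(\{a\})=\lim_{R\to\infty}\frac1R\int_0^Re^{ia\omega}\hat\lambda(\omega)\D\omega.
\end{equation}
Thus $p(\{0\})\ge\inf\hat p>0$. If $e^{ia\omega}\Phi(\omega)\to c$, then \eqref{eq:atom} gives $q(\{a\})=c\,p(\{0\})$. So $c$ is real, and $|c|=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Let $M$ be the supremum. If $f-F_\nu$ is a polynomial, then $\langle\G f,\psi\rangle=\int\sigma^\vee*\psi\D\nu$ for even $\psi$, so $M\le\|\nu\|_\beta$. Conversely, let $M<\infty$. By \eqref{eq:standing}, the functions $\beta\,(\sigma^\vee*\psi)$, with $\psi$ real and even, form a subspace of $C_0(\Xi)$. On this subspace, $\beta\,(\sigma^\vee*\psi)\mapsto\langle\G f,\psi\rangle$ is a well-defined functional of norm $M$. By the Hahn--Banach and Riesz theorems it is given by a measure $\mu$ with $\|\mu\|_{\TV}=M$. Then $\G f=\G f_\mu$, so $f-f_\mu$ is a polynomial.
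\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:powers}]
For $\omega\ne0$ we have
\begin{equation}\label{eq:phase}
\hat\sigma_m(\omega)=|\omega|^{-m}e^{-i\pi m\sgn(\omega)/2},\qquad\Phi(\omega)=e^{i\pi m\sgn\omega}.
\end{equation}
Fourier transforms of elements of $\cS_0(\Xi)$ vanish to infinite order at $\omega=0$. Hence $\Lambda^m$ is a bijection of $\cS_0(\Xi)_\ev$, and
\[
\sigma_m^\vee*\Lambda^m\eta=\cos\frac{\pi m}2\,\eta-\sin\frac{\pi m}2\,\mathscr H\eta.
\]
Here $\eta$ is even and $\mathscr H\eta$ is odd. So the bound $|\sigma_m^\vee*\Lambda^m\eta|\le1/\beta$ at the two points $\pm(n,t)$ is equivalent to the constraint in \eqref{eq:powers} at $(n,t)$. Now \eqref{eq:powers} follows from Proposition~\ref{prop:dual}.

We prove \ref{it:integer}. Let $g$ be odd with $|g|\le1$. The measure $g\tau$ has parity opposite to that of $\tau$, so $f_{g\tau}\in\pp_m$ by Theorem~\ref{thm:source}. Since $|\tau|$ is even, $\|(1+g)\tau\|_{\TV}=\|\tau\|_{\TV}$. The triangle inequality gives
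\[
\|f\|_{\bb_m}\le\|\tau\|_{\TV}+\|f-f_\tau-f_{g\tau}\|_{\bb_m}.
\]
Conversely, let $f=f_\mu$. By \eqref{eq:tau}, $\mu=\tau+\rho$, where $\rho$ has parity opposite to that of $\tau$. Let $A$ and $B$ be densities of $\tau$ and $\rho$ with respect to the even measure $\lambda=|\tau|+|\rho|$, chosen with the corresponding parities. By reflection,
\[
\|\mu\|_{\TV}=\frac12\int(|A+B|+|A-B|)\D\lambda=\int\max\{|A|,|B|\}\D\lambda.
\]
Let $g$ be $B/A$ truncated to $[-1,1]$, with $g=0$ where $A=0$. Then $g$ is odd and $\max\{|A|,|B|\}=|A|+|B-gA|$. Thus
\[
\|\mu\|_{\TV}=\|\tau\|_{\TV}+\|\rho-g\tau\|_{\TV}\ge\|\tau\|_{\TV}+\|f-f_\tau-f_{g\tau}\|_{\bb_m},
\]
which proves \eqref{eq:zonoid}.

We prove \ref{it:noninteger}. Suppose that $F_\nu$ is a polynomial, and let $\zeta=\nu+e^{i\pi m}\nu^\vee$. By Lemma~\ref{lem:slice}\ref{it:null} and continuity, $\zeta[\omega]=0$ for all $\omega\ge0$. Fix $x\in\R^d$ and set $z(n,t)=i(t-n\cdot x)$. Then
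\begin{equation}\label{eq:annihilate}
\int_\Xi e^{-\omega z}\D\zeta=\int_{S^{d-1}}e^{i\omega n\cdot x}\D\zeta[\omega](n)=0,\qquad\omega\ge0.
\end{equation}
For an integer $N>m$ there is a constant $c>0$ such that, with the principal branch,
\[
\int_0^\infty(1-e^{-\omega w})^N\omega^{-m}\D\omega=c\,w^{m-1},\qquad\re w\ge0.
\]
This follows by scaling for $w>0$, and then by analyticity and continuity. Since $|1-e^{-\omega w}|\le\min\{2,\omega|w|\}$, the integral of the modulus is at most a constant times $|w|^{m-1}$. By Fubini's theorem and \eqref{eq:annihilate}, it follows that $\int z^{m-1}\D\zeta=0$. Writing $k(n,t)=\sigma_m(n\cdot x-t)$, we have
\[
z^{m-1}=\Gamma(m)e^{-i\pi(m-1)/2}\,(k-e^{i\pi m}k^\vee).
\]
Therefore
\[
0=\int(k-e^{i\pi m}k^\vee)\D(\nu+e^{i\pi m}\nu^\vee)=(1-e^{2\pi im})F_\nu(x).
\]
As $m$ is not an integer, $F_\nu=0$. This shows that $\pp_m=\{0\}$.

Next, \eqref{eq:atom} applied to each measure $\zeta(\{n\}\times\cdot)$ shows that $\zeta$ vanishes on points. Since $\im\zeta=\sin(\pi m)\,\nu^\vee$, so does $\nu$. Hence every measure representing zero is singular with respect to every finitely supported measure, and adding it cannot decrease the total variation. This proves \eqref{eq:finite}.

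Finally, if $m$ is not an integer, the phase in \eqref{eq:phase} jumps at the origin. So \ref{it:dichotomy} follows from Corollary~\ref{cor:tests} and Theorem~\ref{thm:source}.
\end{proof}

\begin{rmk}
Some condition on the decay of $\beta$ is needed for the negative results. Let $\beta=e^{-|t|}$, let $m$ not be an integer, and suppose that $F_\nu=0$. In the last proof, $\zeta[\omega]$ is now analytic in $\omega$, so it vanishes identically, and $\nu=0$. Thus $\bb_m$ is isometric to $\mm(\Xi)$ for this weight. On the other hand, the proof of \eqref{eq:exact} with $a=0$ works for every $\beta$ satisfying \eqref{eq:standing}, because then $J$ is an isometry.
\end{rmk}

\appendix

\section{Ultrapowers of spaces of measures}\label{app}

Let $X$ be a Banach space and $\mathfrak u$ a free ultrafilter on $\N$. The ultrapower of $X$ is the space of bounded sequences $(x_h)$ in $X$ with the seminorm $\lim_{\mathfrak u}\|x_h\|$, modulo the sequences of seminorm zero. An abstract $L$-space is a Banach lattice whose norm is additive on positive elements. Every $\mm(\Omega)$ is an abstract $L$-space.

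\begin{thm}[\cite{DK,Kakutani}]\label{thm:ultra}
An ultrapower of an abstract $L$-space is an abstract $L$-space. Every abstract $L$-space is linearly isometric to the space $L^1$ of some measure.
\end{thm}

\end{document}
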